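# SOLVING INVERSE QP PROBLEMS BY A RATIONAL KRYLOV SMOOTHING NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiao and Zhang proved that a smoothing Newton method for the dual of an inverse quadratic programming problem in $n$ variables converges quadratically if the $p$ active constraints are linearly independent. Each of their steps needs a matrix square root of order $n$. We give a smoothing Newton method, with a prescribed starting point, that converges Q-quadratically for all data and works in a rational Krylov subspace of the given Hessian estimate $G^0$. It reaches accuracy $\zeta$ in the dual solution with $O((p+1)\ell^2)$ products and shifted linear solves with $G^0$. Here, after a scaling of the data, $\ell$ is logarithmic in $1/\zeta$, in $p$, and in the norms of the observed point and of a multiplier. The orders of all Newton systems and spectral decompositions obey the same bound. In exact arithmetic, for given $p$ and $\ell$, the work is therefore linear in $n$ when $G^0$ has fixed bandwidth. For fixed $p$ and large $n$, we show that every deterministic method using only such products and solves needs $\Omega(\log^2(1/\zeta))$ of them in the worst case.

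*Mathematics subject classification:* 90C20, 90C25, 90C60, 65F60.

*Key words:* Inverse optimization, Smoothing Newton method, Rational Krylov subspace, Quadratic convergence, Complexity.

## 1. Introduction

Inverse optimization starts from an observed decision and asks for the smallest correction of a model under which that decision is optimal. The subject goes back to Burton and Toint [2]. Zhang and Zhang [20] treated it, by an augmented Lagrangian method, for the quadratic program

$$\min\ \tfrac12x^TGx+c^Tx\quad\text{s.t.}\quad Ax\ge b. \tag{1.1}$$

Let $x^0\in\mathbb R^n$ be feasible, let $A_0=(a_1,\dots,a_p)^T$ collect the rows active at $x^0$, and let $(G^0,c^0)\in\mathbb S^n\times\mathbb R^n$ be an estimate of $(G,c)$. The inverse problem reads

$$\min\ \tfrac12\|G-G^0\|_F^2+\tfrac12\|c-c^0\|^2\quad\text{s.t.}\quad c+Gx^0=A_0^Tu,\quad G\succeq0,\quad u\ge0. \tag{1.2}$$

Put $\mathcal Bz=(zx^{0T}+x^0z^T)/2$ and $\bar G(z)=G^0-\mathcal Bz$, and let $\Pi$ be the projection onto the positive semidefinite cone. Up to a sign and a constant, the dual of (1.2) is

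$$\min\ f_0(z):=\tfrac12\|z\|^2-c^{0T}z+\tfrac12\|\Pi(\bar G(z))\|_F^2\quad\text{s.t.}\quad A_0z\le0. \tag{1.3}$$

Its unique solution $z^*$ yields the solution $(G^*,c^*)=(\Pi(\bar G(z^*)),c^0-z^*)$ of (1.2); see [19, 20].

Xiao and Zhang [19] applied the squared smoothing Newton method of [17] to (1.3). Their main result, Theorem 3.2, gives quadratic convergence when $A_0$ has full row rank. It does not bound the number of iterations, and each iteration needs a matrix square root of order $n$ and a linear system of order $n+p$.

Later work has weakened such regularity assumptions and supplied iteration bounds. Feng, Ding and Li [5] obtain quadratic convergence for semidefinite programs without generalized Jacobian regularity, and [4] gives superlinear convergence for degenerate polyhedral projections. Higher-order interior-point methods converge superlinearly without strict complementarity for linear complementarity problems [16] and, under a predictor regularity condition, for semidefinite programs [10]. Dai, Diao, Liu and Zhang [3] prove an $O(\sqrt r\log(1/\zeta))$ iteration bound for a smoothing Newton method on strictly feasible programs over a symmetric cone of rank $r$. Applied to (1.2), the semidefinite methods among these still decompose dense matrices of order $n$ at every step.

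We strengthen the theorem of [19] by constructing a method with the following properties.

1. It converges Q-quadratically, multipliers included, with no assumption on $A_0$. The bounds on its global rate, its quadratic constant and the onset of its quadratic phase depend on explicit condition measures but not on $n$ (Theorems 3.1 and 3.2).
2. The orders of its Newton systems and spectral decompositions are bounded independently of $n$. The matrix $G^0$ enters only through products and shifted solves, whose number over the whole run grows like $(p+1)\log^2(1/\zeta)$ (Theorem 4.1).
3. For fixed $p$ and large $n$, this growth is optimal among deterministic methods (Theorem 4.2).

The main new step is Proposition 3.1. It shows that the smoothing path lies extremely close to a small subspace that can be built from the data in advance. Rational Krylov approximation is surveyed in [7], and [1] applies it to a matrix function under a *known* low-rank update. In (1.3) the update $\mathcal Bz$ is itself the unknown, and we need a positivity property of the smoothing function in the complex plane to locate it. The Lanczos method for trust regions [6] is a simpler precedent for optimizing in a Krylov space.

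Several other ideas are borrowed. Geometrically spaced nodes go back to Newman [15]. Our global analysis uses self-concordance as in [3, 12, 14]. The square root of the barrier parameter and the estimated three-way partition of indices appear in [9, 16]. The lower bound is an adversary argument of the type used in [11].

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. A dot denotes $\partial/\partial\varepsilon$. Constants in $O(\cdot)$ are absolute. From now on $x$ stands for $x^0$, $A$ stands for $A_0$, and $L:=1+\|x\|^2$.

Section 2 collects estimates for the smoothing function and its rational approximation. Section 3 presents the method and its convergence. Section 4 bounds its cost from above and below.

## 2. Preliminary

For $\varepsilon>0$ let $P(y)=\frac12\big(y+\sqrt{y^2+4\varepsilon^2}\big)$. Since $y=P(y)-\varepsilon^2/P(y)$, the divided difference of $P$ is

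$$\Omega(y,y')=\frac{P(y)P(y')}{P(y)P(y')+\varepsilon^2}\in(0,1).$$

For spectral decompositions $Y=\sum y_ju_ju_j^T$ and $Y'=\sum y_i'u_i'u_i'^T$ we have

$$P(Y)-P(Y')=\sum_{i,j}\Omega(y_i',y_j)\,u_i'u_i'^T(Y-Y')u_ju_j^T. \tag{2.1}$$

Hence $P$ is nonexpansive in the Frobenius norm, and its derivative at $Y$ is $V(E)=\sum\Omega(y_i,y_j)u_iu_i^TEu_ju_j^T$. Moreover, $0\preceq P(Y)-\Pi(Y)\preceq\varepsilon I$ and $0\prec\dot P(Y)\preceq I$. By homogeneity, $P(Y)=V(Y)+\varepsilon\dot P(Y)$.

With $Y=\bar G(z)$, define

$$f_\varepsilon(z)=\tfrac12\|z\|^2-c^{0T}z+\max_{X\succ0}\big\{\mathrm{Tr}(YX)-\tfrac12\|X\|_F^2+\varepsilon^2\ln\det X\big\}.$$

The maximizer is $P(Y)$, so $\nabla f_\varepsilon(z)=z-c^0-P(Y)x$. The Hessian $H$ satisfies $I\preceq H\preceq LI$ and

$$Hh=h+V(\mathcal Bh)x=h+\tfrac12g_x(Y)h+\tfrac12g_h(Y)x,\qquad g_v(y):=x^T\Omega(y,Y)v. \tag{2.2}$$

**Lemma 2.1.** *For all $z,h\in\mathbb R^n$,*

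$$|h^T\nabla\dot f_\varepsilon(z)|\le2\big(h^T(H-I)h\big)^{1/2}, \tag{2.3}$$

$$h^T\big(\nabla f_\varepsilon(z+h)-\nabla f_0(z)\big)\ge\|h\|^2-\varepsilon^2. \tag{2.4}$$

*Proof.* Write $P(y_i)=\varepsilon\tan\alpha_i$ with $0<\alpha_i<\pi/2$. Then $\dot P(y_i)=\sin2\alpha_i$ and $\Omega(y_i,y_j)=\sin\alpha_i\sin\alpha_j/\cos(\alpha_i-\alpha_j)$. Thus $4\Omega(y_i,y_j)\ge\dot P(y_i)\dot P(y_j)$. With $S=\dot P(Y)^{1/2}$ we get

$$4h^T(H-I)h\ge\|S(\mathcal Bh)S\|_F^2=\tfrac12\big(\|Sh\|^2\|Sx\|^2+(h^TS^2x)^2\big)\ge(h^TS^2x)^2,$$

which is (2.3). By (2.3), the derivative of $s\mapsto h^T\nabla f_{s\varepsilon}(z+sh)$ is at least $\|h\|^2+a^2-2\varepsilon a$ for some $a=a(s)$, hence at least $\|h\|^2-\varepsilon^2$. Integration gives (2.4). □

The next lemma is a quantitative form of the strong semismoothness proved in [17].

**Lemma 2.2.** *Suppose that all nonzero eigenvalues of $Y^*\in\mathbb S^n$ have modulus at least $\gamma$, and let $V$ be the derivative of $P$ at $Y\in\mathbb S^n$. Then*

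$$\|V(Y^*)-\Pi(Y^*)\|\le6\eta^2/\gamma,\qquad\eta:=2\varepsilon+\|Y-Y^*\|_F.$$

*Proof.* Put $E=Y-Y^*$, $S=(Y^2+4\varepsilon^2I)^{1/2}$, $S^*=|Y^*|$ and $D=2(V(Y^*)-\Pi(Y^*))$. Differentiating $S^2=Y^2+4\varepsilon^2I$ in the direction $Y^*$ gives

$$SD+DS=YY^*+Y^*Y-SS^*-S^*S=(S-S^*)^2-(E^2+4\varepsilon^2I).$$

The right side is a difference of two positive semidefinite matrices of norm at most $\eta^2$, so its norm is at most $\eta^2$.

Let $U_0$ be the spectral projector of $Y$ for $[-\gamma/2,\gamma/2]$, and let $U_1=I-U_0$. From $D=\int_0^\infty e^{-sS}(SD+DS)e^{-sS}ds$ we obtain $\|U_1D\|\le2\eta^2/\gamma$.

If $|y|\le\gamma/2$, every eigenvalue $\mu$ of $Y^*$ satisfies $|\mu|\le4(\mu-y)^2/\gamma$. So $Yu=yu$ implies $u^TS^*u\le4\|Eu\|^2/\gamma$, and hence $\mathrm{Tr}(U_0S^*)\le4\eta^2/\gamma$. Since $|2\Omega-1|\le1$,

$$\|U_0DU_0\|_F\le\|U_0Y^*U_0\|_F+\|U_0S^*U_0\|_F\le2\,\mathrm{Tr}(U_0S^*)\le8\eta^2/\gamma.$$

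Finally, $D=U_1D+U_0DU_1+U_0DU_0$ gives $\|D\|\le12\eta^2/\gamma$. □

We use the following standard facts; see [14, Chapter 2] and [13, Section 4.1].

**Lemma 2.3.** *Let $\Psi$ be a closed, standard self-concordant function with open domain and positive definite Hessian. Put $\|d\|_w^2=d^T\nabla^2\Psi(w)d$ and $r=\|d\|_w$.*

(a) *The conjugate of $\Psi$ is standard self-concordant.*

(b) *If $w+d$ is in the domain, then $d^T(\nabla\Psi(w+d)-\nabla\Psi(w))\ge r^2/(1+r)$.*

(c) *If $r<1$, then $w+d$ is in the domain, the quantity in* (b) *is at most $r^2/(1-r)$, and for all $e$,*

$$(1-r)\|e\|_w\le\|e\|_{w+d}\le\frac{\|e\|_w}{1-r},\qquad\big|e^T\big(\nabla\Psi(w+d)-\nabla\Psi(w)-\nabla^2\Psi(w)d\big)\big|\le\frac{r^2\|e\|_w}{1-r}.$$

Applying (a) to $\|X\|_F^2/(2\varepsilon^2)-\ln\det X$ shows that $\varepsilon^{-2}f_\varepsilon$ is standard self-concordant.

We now turn to rational approximation. Fix an integer $\ell\ge4$, and put $\delta=2^{-\ell}$ and $\Sigma=\{y\in\mathbb C:\mathrm{Re}\,y^2>-\delta^2\}$. Let $\mathcal H_\ell$ consist of the analytic functions on $\Sigma$ that are real on $\mathbb R$ and satisfy $|\varphi(y)|\le1+|y|$.

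Suppose that $\delta\le\varepsilon\le1$. On $\Sigma$ we have $\mathrm{Re}(y^2+4\varepsilon^2)>3\varepsilon^2$, so $P$ and $\dot P/2$ belong to $\mathcal H_\ell$. If $P(y)$ were purely imaginary, then $y=P-\varepsilon^2/P$ would give $y^2\le-4\varepsilon^2$. As $\Sigma$ is connected, $\mathrm{Re}\,P>0$ on $\Sigma$. For real $y'$ this gives $\mathrm{Re}(1/\Omega(y,y'))>1$. Therefore, on $\Sigma$,

$$|\Omega(\cdot,y')|\le1,\qquad|g_v|\le\|x\|\|v\|,\qquad\mathrm{Re}\,g_x\ge0. \tag{2.5}$$

Let $\mathcal R_\ell$ be the space of real rational functions whose only poles are at $\pm\mathrm i2^j$ $(-\ell<j\le\ell)$, of order at most $12\ell$, and at $\infty$, of order at most $3$. Define $\mathcal R_\ell'$ in the same way with both orders doubled.

**Lemma 2.4.** *For each $\varphi\in\mathcal H_\ell$ there is $r\in\mathcal R_\ell$ with $|\varphi-r|\le\delta^6$ on $[-1/\delta,1/\delta]$.*

*Proof.* The map $u=y^2+\delta^2$ takes $\Sigma$ onto the right half-plane, and there $|1+u|\ge\max\{1,|y|^2\}$. Splitting into even and odd parts, write

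$$\varphi(y)/(1+u)=\phi_0(u)+y\phi_1(u).$$

Both $\phi_i$ are analytic in the half-plane, with $|\phi_0|\le2$ and $|\phi_1|\le2/\delta$. For $|y|<\delta$ the last bound is Schwarz's lemma.

Identify the half-plane with the unit disc through $(u-1)/(u+1)$. Consider the Blaschke product

$$\Theta(u)=\prod_{-\ell<j\le\ell}\Big(\frac{u-u_j}{u+u_j}\Big)^{12\ell},\qquad u_j=4^j-\delta^2.$$

In the Hardy space $H^2$ of the disc, decompose $\phi_i=r_i+\Theta\tilde\phi_i$ with $r_i\perp\Theta H^2$. The complement of $\Theta H^2$ is spanned by the reproducing kernels and their derivatives at the zeros of $\Theta$ (cf. [18]). So $r_i$ is rational in $u$, finite at $\infty$, and has poles only at the points $-u_j$, of order at most $12\ell$. Since $\|\tilde\phi_i\|_{H^2}\le\sup|\phi_i|$, we have

$$|\tilde\phi_i(u)|\le\frac{1+u}{2\sqrt u}\sup|\phi_i|\qquad(u>0).$$

Now let $y\in[-1/\delta,1/\delta]$. We have $u_{1-\ell}=3\delta^2$, $u_{j+1}\le5u_j$ and $u\le3u_\ell$. Thus some $u_j$ is within a factor $3$ of $u$, and $|\Theta(u)|\le2^{-12\ell}=\delta^{12}$. Also $(1+u)/(2\sqrt u)\le1/\delta$, while $1+u$ and $1+|y|/\delta$ are at most $2/\delta^2$. Hence $r=(1+u)(r_0+yr_1)$ has error at most $8\delta^7\le\delta^6$. Because $u+u_j=y^2+4^j$, its real part on $\mathbb R$ belongs to $\mathcal R_\ell$. □

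Define the nested subspaces

$$\mathcal K_\ell=\mathrm{span}\big\{r(G^0)v:\ r\in\mathcal R_\ell,\ v\in\{x,c^0,a_1,\dots,a_p\}\big\},$$

and define $\mathcal V_\ell$ likewise with $\mathcal R_\ell'$. Then $r(G^0)\mathcal K_\ell\subseteq\mathcal V_\ell$ for $r\in\mathcal R_\ell$, and

$$\dim\mathcal V_\ell\le(p+2)(96\ell^2+7). \tag{2.6}$$

Let $U$ be the orthogonal projector onto $\mathcal V_\ell$. A hat on any quantity means that $G^0$ is replaced by $\hat G^0=UG^0U$.

**Lemma 2.5.** *Let $z,v\in\mathcal K_\ell$ and $Y=\bar G(z)$, with $\|Y\|\le1/\delta$. Then $\|\varphi(Y)v-\varphi(\hat Y)v\|\le2\delta^6\|v\|$ for all $\varphi\in\mathcal H_\ell$.*

*Proof.* Here $\hat Y=UYU$. By Lemma 2.4 it suffices to show that $r(Y)v=r(\hat Y)v$ for $r\in\mathcal R_\ell$. We check this on partial fractions, complexifying all spaces.

For a finite pole $\theta$, let $\mathcal W_j=\sum_{i=0}^j(G^0-\theta I)^{-i}\mathcal K_\ell$. The range of $\mathcal Bz$ lies in $\mathcal K_\ell$, so

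$$(Y-\theta I)^{-1}=(G^0-\theta I)^{-1}\big(I+(\mathcal Bz)(Y-\theta I)^{-1}\big)$$

maps $\mathcal W_{j-1}$ into $\mathcal W_j$. Thus $v_j=(Y-\theta I)^{-j}v$ lies in $\mathcal V_\ell$ for $j\le12\ell$. It follows that $(\hat Y-\theta I)v_j=v_{j-1}$, that is, $v_j=(\hat Y-\theta I)^{-j}v$. Similarly $Y^jv\in\sum_{i\le j}(G^0)^i\mathcal K_\ell\subseteq\mathcal V_\ell$ for $j\le3$, so $Y^jv=\hat Y^jv$. □

## 3. Smoothing Newton Method

Multiplying $A$ by a positive number leaves (1.3) unchanged, and multiplying $(G^0,c^0)$ by a positive number multiplies $z^*$ by that number. We may therefore assume that

$$\|c^0\|+L\|G^0\|_F+(1+\sqrt p)\|A\|_F\le1/12. \tag{3.1}$$

Let $s^*=-Az^*$. The multiplier set $\Lambda$ of (1.3) is nonempty, because the constraints are linear. Since $\lambda^Ts^*$ depends only on $A^T\lambda$, we have $\Lambda=\{\lambda\ge0:A^T\lambda=-\nabla f_0(z^*)\}$. Let $\lambda^\circ$ be its element of least norm, and put

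$$\nu=p+1+\|\lambda^\circ\|^2,\qquad R=16L(p+1),\qquad\omega(\lambda)=(p+1+\|\lambda\|^2)^{1/2}.$$

Let $\psi(s)=s^2/2-\ln s$, acting entrywise on vectors. For $Z=(\varepsilon,w)$ with $w=(z,\lambda)$, $\varepsilon>0$ and $\lambda>0$, define

$$F(Z)=\begin{bmatrix}\nabla f_\varepsilon(z)+A^T\lambda\\ \varepsilon^2\psi'(\lambda)-Az\end{bmatrix},\qquad J=\frac{\partial F}{\partial w}=\begin{bmatrix}H&A^T\\-A&W\end{bmatrix},\qquad W=\varepsilon^2\mathrm{diag}(1+\lambda_i^{-2}).$$

Apart from a skew linear term, $\varepsilon^{-2}F$ is the gradient of the self-concordant function $\varepsilon^{-2}f_\varepsilon(z)+\sum\psi(\lambda_i)$. The corresponding local norm is $\|d\|_Z=\varepsilon^{-1}(d^TJd)^{1/2}$. For $0<\tau\le\varepsilon$ it satisfies

$$|d^T\dot F(Z)|\le2\varepsilon\,\omega(\lambda)\|d\|_Z,\qquad\|d\|_{(\varepsilon,w)}\le\|d\|_{(\tau,w)}\le(\varepsilon/\tau)^2\|d\|_{(\varepsilon,w)}. \tag{3.2}$$

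The first inequality follows from (2.3), the bound $\psi'(s)^2\le(1+s^2)\psi''(s)$ and the Cauchy–Schwarz inequality. For the others, write

$$\varepsilon^2/\Omega(y,y')=\varepsilon^2+\big(\varepsilon^2/P(y)\big)\big(\varepsilon^2/P(y')\big),$$

and note that $\varepsilon^2/P(y)=P(y)-y$ increases with $\varepsilon$ while $1/P(y)$ decreases.

**Lemma 3.1.** *Let $\mathcal K\subseteq\mathbb R^n$ be a subspace and $Q$ the orthogonal projector onto $\mathcal K\times\mathbb R^p$. Then $QF(\varepsilon,\cdot)$ is a diffeomorphism from $\mathcal K\times\mathbb R^p_{++}$ onto $\mathcal K\times\mathbb R^p$. For $w,\bar w$ in its domain, put $Z=(\varepsilon,w)$ and $r=\|\bar w-w\|_Z$, and let $\bar d\in\mathcal K\times\mathbb R^p$ solve $Q\big(J(Z)\bar d+F(Z)-F(\varepsilon,\bar w)\big)=0$.*

(a) *If $r<1$, then $\|w+\bar d-\bar w\|_Z\le r^2/(1-r)$.*

(b) *If $0<\rho<1$ and $\|\bar d\|_Z<\rho-\rho^2/(1-\rho)$, then $r<\rho$.*

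*Proof.* The map is the subdifferential of a closed strongly convex function plus a skew linear map. It is thus maximal and strongly monotone, hence bijective, and its Jacobian is nonsingular.

For $e=w+\bar d-\bar w$ we have $\varepsilon^2\|e\|_Z^2=e^T\big(F(\varepsilon,\bar w)-F(Z)-J(\bar w-w)\big)$. The skew term cancels, so Lemma 2.3(c) gives (a).

For (b), let $w_s$, $0\le s\le1$, be the preimage of the segment from $QF(Z)$ to $QF(\varepsilon,\bar w)$. If $r\ge\rho$, then $\|w_s-w\|_Z=\rho$ for some $s$. Part (a), applied to $w_s$, gives $\rho\le s\|\bar d\|_Z+\rho^2/(1-\rho)$, a contradiction. □

In particular, $F(\varepsilon,\cdot)$ has a unique zero $w(\varepsilon)=(z(\varepsilon),\lambda(\varepsilon))$, which is smooth in $\varepsilon$. We call this curve the smoothing path.

**Lemma 3.2.** *For $(z,\lambda)=w(\varepsilon)$ and $\bar\lambda\in\Lambda$, we have $\|z\|\le\sqrt{p+1}\,\varepsilon+1/12$ and*

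$$\|z-z^*\|^2+\lambda^Ts^*+\varepsilon^2\sum_i\frac{\bar\lambda_i}{\lambda_i}+\frac{\varepsilon^2}2\|\lambda\|^2\le\varepsilon^2\Big(p+1+\frac12\|\bar\lambda\|^2\Big). \tag{3.3}$$

*Consequently $\|z(\varepsilon)-z^*\|\le\sqrt\nu\,\varepsilon$ and $\omega(\lambda(\varepsilon))\le\sqrt{3\nu}$.*

*Proof.* We have $z^T\nabla f_\varepsilon(z)=-\lambda^TAz\le p\varepsilon^2$ and $\|\nabla f_0(0)\|\le1/12$. So (2.4) gives $\|z\|^2\le(p+1)\varepsilon^2+\|z\|/12$, which implies the first bound.

Next, multiply $\nabla f_\varepsilon(z)-\nabla f_0(z^*)+A^T(\lambda-\bar\lambda)=0$ by $z-z^*$. By (2.4),

$$\|z-z^*\|^2-\varepsilon^2+(\lambda-\bar\lambda)^T\big(\varepsilon^2\psi'(\lambda)+s^*\big)\le0.$$

Now (3.3) follows from $\bar\lambda^Ts^*=0$ and $2\lambda^T(\lambda-\bar\lambda)\ge\|\lambda\|^2-\|\bar\lambda\|^2$. For the last two bounds take $\bar\lambda=\lambda^\circ$. □

To a point $Z$ with $0<\varepsilon\le1$ we attach the level $\ell=\lceil\log_2(R/\varepsilon^2)\rceil$, so that $\delta\le\varepsilon^2/R$. Call $Z$ *admissible* if $\lambda>0$, $z\in\mathcal K_\ell$ and $\|z\|\le2\sqrt{p+1}$.

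Let $\beta$ be the vector $\varepsilon\dot F(Z)$ with the $i$th entry of its second block set to zero whenever $\lambda_i>\varepsilon^{1/2}$. Let $Q$ project onto $\mathcal K_\ell\times\mathbb R^p$. At an admissible point, define $d,t\in\mathcal K_\ell\times\mathbb R^p$ and $\Delta(Z)$ by

$$Q\hat Jd=-Q\hat F,\qquad Q\hat Jt=Q\hat\beta,\qquad\Delta(Z)=\varepsilon^{-1}(d^T\hat Jd)^{1/2}. \tag{3.4}$$

This is one nonsingular system with two right-hand sides, and it can be formed entirely within $\mathcal V_\ell$. We write $t_z$ for the first block of $t$ and $t_i$ for the entries of its second block, and similarly for other vectors.

**Algorithm 3.1.**

**Step 1** Set $Z^0=(1,\,x/\sqrt L,\,(1,\dots,1)^T)$, $C=1$ and $k=0$.

**Step 2** Write $Z^k=(\varepsilon,z,\lambda)$, solve (3.4) at $Z^k$, and put $w^c=(z^c,\lambda^c)=(z,\lambda)+d$.

**Step 3** If $\sigma:=C\varepsilon>1/2$, go to Step 4. Otherwise form $Z^+=(\sigma\varepsilon,\ z^c+(1-\sigma)t_z,\ \lambda^+)$, where

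$$\lambda_i^+=\begin{cases}\lambda_i^c+(1-\sigma)t_i,&\lambda_i>\varepsilon^{1/2},\\ \sigma^2\lambda_i^c,&\lambda_i<\varepsilon^{3/2},\\ \sigma\lambda_i^c,&\text{otherwise.}\end{cases}$$

If $Z^+$ is admissible and $\Delta(Z^+)\le1/12$, accept it as $Z^{k+1}$ and go to Step 5. If not, double $C$.

**Step 4** Set $Z^{k+1}=(\tau,w^c)$, where $\tau>0$ and $(\varepsilon/\tau)^2=1+1/(20\,\omega(\lambda^c))$.

**Step 5** Increase $k$ by one and return to Step 2.

The following proposition shows that the restriction to $\mathcal K_\ell$ and $\mathcal V_\ell$ loses almost nothing. Its bounds involve neither a spectral gap nor the conditioning of $A$.

**Proposition 3.1.** *Let $Z$ be admissible, with level $\ell$.*

(a) *$\mathrm{dist}(z(\varepsilon'),\mathcal K_\ell)\le\delta^4$ for all $\varepsilon'\in[\varepsilon^2,1]$.*

(b) *At $Z$, the second blocks of $F-\hat F$ and $\beta-\hat\beta$ vanish, and their first blocks have norm at most $\delta^4$. Moreover, $\|(H-\hat H)h\|\le\delta^4\|h\|$ for $h\in\mathcal K_\ell$.*

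*Proof.* (a) Let $(z,\lambda)=w(\varepsilon')$ and $Y=\bar G(z)$, and form $P$ and $g_v$ with the parameter $\varepsilon'$. Formula (2.1) with $Y'=G^0$ gives

$$P(Y)x=P(G^0)x-\tfrac12g_x(G^0)z-\tfrac12g_z(G^0)x.$$

The first path equation says $z-P(Y)x=v$, where $v:=c^0-A^T\lambda$. Hence

$$z=\varphi_1(G^0)v+\varphi_2(G^0)x,\qquad\varphi_1=\frac1{1+g_x/2},\qquad\varphi_2=\frac{P-g_z/2}{1+g_x/2}. \tag{3.5}$$

These functions depend on the unknown $z$. By (2.5), however, their denominator has real part at least $1$ on $\Sigma$. As $\|z\|\le2\sqrt{p+1}$, both $\varphi_1$ and $\varphi_2/R$ lie in $\mathcal H_\ell$.

The vector $v$ is in the span of $c^0,a_1,\dots,a_p$, and $\|v\|=\|z-P(Y)x\|\le L\|z\|+2\|x\|\le R$. Replacing $\varphi_1,\varphi_2$ in (3.5) by the approximants from Lemma 2.4 gives a point of $\mathcal K_\ell$ within $\delta^6R(1+\|x\|)\le\delta^4$ of $z$.

(b) Now let $z$ be the component of $Z$ and $Y=\bar G(z)$. Since $\|Y\|\le R\le1/\delta$, Lemma 2.5 applies. Taking $\varphi=P$ and $\varphi=\dot P/2$ proves the claims on $F$ and $\beta$.

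Taking $\varphi=\Omega(y,\cdot)$ gives $|g_v(y)-\hat g_v(y)|\le2\delta^6\|x\|\|v\|$ for real $y$ and $v\in\mathcal K_\ell$. Another application, to a multiple of $g_v$, then yields

$$\|g_v(Y)v'-\hat g_v(\hat Y)v'\|\le4\delta^6\|x\|\|v\|\|v'\|\qquad(v,v'\in\mathcal K_\ell).$$

By (2.2), $\|(H-\hat H)h\|\le4\delta^6\|x\|^2\|h\|\le\delta^4\|h\|$. □

Put $\mathrm{dev}(Z)=\|w-w(\varepsilon)\|_{(\varepsilon,w(\varepsilon))}$ and $\mathcal N=\{Z:0<\varepsilon\le1,\ \mathrm{dev}(Z)\le1/8\}$. On $\mathcal N$ we have

$$\|z-z(\varepsilon)\|\le\varepsilon/8,\qquad|\lambda_i/\lambda_i(\varepsilon)-1|\le1/8. \tag{3.6}$$

By Lemma 3.2, a point of $\mathcal N$ is admissible as soon as $z\in\mathcal K_\ell$.

**Proposition 3.2.** *Let $Z$ be admissible.*

(a) *If $\Delta(Z)\le1/12$, then $Z\in\mathcal N$.*

(b) *If $\mathrm{dev}(Z)\le1/16$, then $\Delta(Z)\le1/12$.*

(c) *If $Z\in\mathcal N$, then $\mathrm{dev}(\varepsilon,w+d)\le1/33$.*

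*Proof.* Use Lemma 3.1 with $\mathcal K=\mathcal K_\ell$ and $\bar w=Qw(\varepsilon)$. Projection onto $\mathcal K_\ell$ does not change $Az$. By Proposition 3.1(a), $F(\varepsilon,\bar w)$ therefore has zero second block and norm at most $L\delta^4$. Also

$$QJ(d-\bar d)=Q\big[(J-\hat J)d+F-\hat F-F(\varepsilon,\bar w)\big].$$

Multiply this by $d-\bar d$ and use Proposition 3.1(b). Since $2L\delta^4/\varepsilon\le10^{-4}$, we obtain the first of the following bounds; the other two are immediate from Proposition 3.1:

$$\|d-\bar d\|_Z\le10^{-4}(1+\|d\|_Z),\qquad\|\bar w-w(\varepsilon)\|_Z\le10^{-4},\qquad\big|\Delta^2-\|d\|_Z^2\big|\le10^{-4}\|d\|_Z^2.$$

Let $r=\|\bar w-w\|_Z$. We pass between local norms by Lemma 2.3(c).

In case (a), $\|\bar d\|_Z\le0.084$, so Lemma 3.1(b) gives $r<0.1$. Hence $\mathrm{dev}(Z)\le0.101/0.899<1/8$.

In case (b), $r\le1/15+10^{-4}$. Thus $\|\bar d\|_Z\le r/(1-r)\le0.072$ and $\Delta\le0.073$.

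In case (c), $r\le0.143$, so $\|w+\bar d-\bar w\|_Z\le0.024$. Hence $\mathrm{dev}(\varepsilon,w+d)\le\frac87\cdot0.025<1/33$. □

We can now establish global convergence. Write $Z^k=(\varepsilon_k,z^k,\lambda^k)$.

**Theorem 3.1.** *For any data scaled as in* (3.1)*, the iterates of Algorithm* 3.1 *are admissible, lie in $\mathcal N$, and satisfy*

$$\varepsilon_k\le\exp\Big(-\frac k{82\sqrt\nu}\Big),\qquad\|z^k-z^*\|\le2\sqrt\nu\,\varepsilon_k.$$

*Proof.* We have $(-\mathcal Bz^0)x=(L^{-1/2}-L^{1/2})x$, so $P(-\mathcal Bz^0)x=z^0$ for $\varepsilon=1$. As $P$ is nonexpansive, (3.1) gives $\|F(Z^0)\|\le1/12$, and hence $\|J^{-1}F\|_{Z^0}\le1/12$. Lemma 3.1(b) with $\mathcal K=\mathbb R^n$ and $\rho=0.1$ yields $\mathrm{dev}(Z^0)\le1/9$.

Suppose that $Z^k\in\mathcal N$ is admissible. An accepted trial point lies in $\mathcal N$ by Proposition 3.2(a), and it at least halves $\varepsilon$.

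For Step 4, put $Z'=(\tau,w(\varepsilon))$ and $\bar d=-J(Z')^{-1}F(Z')$. By (3.2),

$$\tau^2\|\bar d\|_{Z'}^2=\int_\tau^\varepsilon\bar d^{\,T}\dot F(s,w(\varepsilon))\,ds\le\omega(\lambda(\varepsilon))(\varepsilon^2-\tau^2)\|\bar d\|_{Z'}.$$

Proposition 3.2(c) gives $|\omega(\lambda^c)-\omega(\lambda(\varepsilon))|\le1/33$, so $\|\bar d\|_{Z'}\le0.052$. By Lemma 3.1(b), $\|w(\tau)-w(\varepsilon)\|_{Z'}<1/17$. By (3.2), $\|w^c-w(\varepsilon)\|_{Z'}\le1.05/33$. Consequently

$$\mathrm{dev}(\tau,w^c)\le\frac{17}{16}\Big(\frac1{17}+\frac{1.05}{33}\Big)<\frac18.$$

The new point is admissible because the spaces $\mathcal K_\ell$ are nested. Since $\omega(\lambda^c)\le2\sqrt\nu$, we have $2\ln(\varepsilon/\tau)\ge1/(41\sqrt\nu)$. The error bound follows from Lemma 3.2 and (3.6). □

For the local analysis, let $B$ be the set of indices at which some multiplier is positive, let $N=\{i:s_i^*>0\}$, and let $T$ contain the remaining indices. Let $\lambda^*$ be the unique minimizer of $\sum_{i\in B}\psi(\lambda_i)$ over $\{\lambda\in\Lambda:\lambda_B>0\}$. Its optimality condition is

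$$\psi'(\lambda_B^*)\in\mathrm{range}\,A_B. \tag{3.7}$$

Put $w^*=(z^*,\lambda^*)$ and $Z^*=(0,w^*)$. Let $\gamma$ be the least modulus of a nonzero eigenvalue of $Y^*=\bar G(z^*)$. Let $\chi$ be the largest value of $1/\sigma_{\min}(A_I)$ over sets $I$ of linearly independent rows. Omitting undefined terms, set

$$\kappa=\max\Big\{2,\ \nu,\ L,\ \chi,\ 1/\gamma,\ \|\lambda^*\|,\ \max_{i\in B}1/\lambda_i^*,\ \max_{i\in N}1/s_i^*\Big\}.$$

This number is finite for all data, and the algorithm does not use it. We write $a=O_\kappa(b)$ if $\|a\|\le\kappa^cb$ with an absolute exponent $c$. For positive numbers, $a\asymp b$ means that $a=O_\kappa(b)$ and $b=O_\kappa(a)$.

The pseudoinverse of $A_B$ has norm at most $\chi$, as one sees by choosing a basis among its rows. We also need Hoffman's bound [8] in the form

$$\mathrm{dist}(\lambda,\Lambda)\le\chi\|A^T(\lambda-\lambda^*)\|\qquad(\lambda\ge0). \tag{3.8}$$

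To verify it, consider the polyhedron of all $v$ with $A^Tv=A^T(\lambda^*-\lambda)$ whose entries are zero or have the sign of the corresponding entry of $\lambda^*-\lambda$. Its vertices are supported on independent rows, so their norms obey the bound in (3.8). Write $\lambda^*-\lambda$ as a convex combination $v$ of vertices plus a recession direction. Then $\lambda+v$ lies entrywise between $\lambda$ and $\lambda^*$, and so it belongs to $\Lambda$.

**Lemma 3.3.** *For $Z\in\mathcal N$ we have $z-z^*=O_\kappa(\varepsilon)$, and $\lambda_i\asymp1,\varepsilon,\varepsilon^2$ for $i\in B,T,N$, respectively. On the path, for $\varepsilon\le1$,*

$$\lambda(\varepsilon)-\lambda^*=O_\kappa(\varepsilon),\qquad\varepsilon^2/\lambda_i(\varepsilon)=s_i^*+O_\kappa(\varepsilon). \tag{3.9}$$

*Proof.* By (3.6) we may assume that $w=w(\varepsilon)$. Inequality (3.3) with $\bar\lambda=\lambda^*$ gives $z-z^*=O_\kappa(\varepsilon)$, $\lambda=O_\kappa(1)$, $\lambda_N=O_\kappa(\varepsilon^2)$ and $\lambda_i\asymp1$ on $B$. The equation $\varepsilon^2/\lambda_i=\varepsilon^2\lambda_i-a_i^Tz$ gives the second part of (3.9), and with it the lower bounds on $T$ and $N$.

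For $v=\lambda-\lambda^*$ we have $A^Tv=\nabla f_0(z^*)-\nabla f_\varepsilon(z)=O_\kappa(\varepsilon)$. So (3.8) gives $\lambda_T=O_\kappa(\varepsilon)$, whence $A_B^Tv_B=O_\kappa(\varepsilon)$. By (3.7) and the path equation, $\psi'(\lambda_B)-\psi'(\lambda_B^*)=A_Bh$ with $h=O_\kappa(\|v_B\|)$. Since $\psi''\ge1$, we conclude that $\|v_B\|^2\le v_B^TA_Bh=O_\kappa(\varepsilon\|v_B\|)$. □

The next estimate takes the place of nonsingularity of the limiting Jacobians.

**Lemma 3.4.** *Let $Z\in\mathcal N$ and $\Gamma=\mathrm{diag}\,\psi''(\lambda_B)$. Let $\mathcal K$ be a subspace containing $a_1,\dots,a_p$, with $Q$ as in Lemma* 3.1*. Suppose that $(u,v)\in\mathcal K\times\mathbb R^p$ and $QJ(u,v)=(r,g)$, where $r,g_B,g_T,\varepsilon^2g_N=O_\kappa(\eta)$. Then $u,v_T,v_N=O_\kappa(\eta)$. If also $g_B-\varepsilon^2\varrho\in\mathrm{range}\,A_B$, then*

$$\|\Gamma^{1/2}v_B\|\le\|\Gamma^{-1/2}\varrho\|+O_\kappa(\eta).$$

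*The same holds with $\hat J$ in place of $J$.*

*Proof.* We use only $I\preceq H\preceq LI$ and the orders $W_{ii}\asymp\varepsilon^2,1,\varepsilon^{-2}$ on $B,T,N$. Projecting $\Gamma^{-1/2}g_B$ orthogonally onto the range of $\Gamma^{-1/2}A_B$, we can write

$$g_B=-A_B\tilde u+\varepsilon^2\Gamma\tilde v_B,\qquad A_B^T\tilde v_B=0,\qquad\tilde u\in\mathrm{range}\,A_B^T,\qquad\tilde u=O_\kappa(\eta).$$

For $i\notin B$ put $\tilde v_i=(g_i+a_i^T\tilde u)/W_{ii}=O_\kappa(\eta)$. Then $e=(u-\tilde u,v-\tilde v)$ satisfies $QJe=(r',0)$ with $r'=O_\kappa(\eta)$. Multiplication by $e$ gives $(e^TJe)^{1/2}\le\|r'\|$, which proves the first claim.

The first block equation now gives $A_B^Tv_B=O_\kappa(\eta)$. So $v_B=v'+O_\kappa(\eta)$ with $A_B^Tv'=0$. Multiplying the rows in $B$ by $v'$ yields $v'^T\Gamma v_B=v'^T\varrho$, and the second claim follows. □

Let $\Gamma_*=\mathrm{diag}\,\psi''(\lambda_B^*)$ and $\alpha(Z)=\|\Gamma_*^{1/2}(\lambda_B-\lambda_B^*)\|$.

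**Proposition 3.3.** *There is an absolute constant $c_1>0$ such that the following hold for every admissible $Z\in\mathcal N$ with $\varepsilon\le\kappa^{-c_1}$.*

(a) *We have $\alpha(Z)\le1/7$ and $t=O_\kappa(\varepsilon)$. The vector $e=w+d+t-w^*$ satisfies*

$$e_z=O_\kappa(\varepsilon^2),\qquad\|\Gamma_*^{1/2}e_B\|\le2\alpha(Z)^2+O_\kappa(\varepsilon^2).$$

(b) *If $C\ge\kappa^{c_1}$ and $\sigma=C\varepsilon\le1/2$, then the trial point $Z^+$ is accepted.*

*Proof.* For large $c_1$, Lemma 3.3 shows that the three cases in Step 3 are exactly $B$, $N$ and $T$, and that $\alpha\le1/8+O_\kappa(\varepsilon)\le1/7$. None of the exponents hidden below depends on $c_1$.

(a) Lemma 3.4 for $\hat J$, with $\eta=\varepsilon$ and $\varrho=0$, gives $t=O_\kappa(\varepsilon)$.

For arbitrary $\varepsilon>0$ and $z$, homogeneity of $P$ and Lemma 2.2 give

$$\nabla f_\varepsilon(z)-\nabla f_0(z^*)-\varepsilon\nabla\dot f_\varepsilon(z)-H(z-z^*)=\big(\Pi(Y^*)-V(Y^*)\big)x=O_\kappa(\varepsilon^2+\|z-z^*\|^2). \tag{3.10}$$

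Consider $\mathcal E=J(w-w^*)-F+\beta$. Its first block is $O_\kappa(\varepsilon^2)$ by (3.10). Direct substitution shows that its second block has entries $2\varepsilon^2\lambda_i-s_i^*$ for $i\notin B$, and that on $B$ it equals

$$\varepsilon^2\big(\varrho-\psi'(\lambda_B^*)\big),\qquad\varrho:=\psi'(\lambda_B^*)-\psi'(\lambda_B)-\Gamma(\lambda_B^*-\lambda_B).$$

Proposition 3.1(a) with $\varepsilon'=\varepsilon^2$ and Lemma 3.2 give $\mathrm{dist}(z^*,\mathcal K_\ell)=O_\kappa(\varepsilon^2)$. Also $d_z,t_z=O_\kappa(\varepsilon)$. By (3.4) and Proposition 3.1(b), therefore,

$$QJQe=Q\mathcal E+(O_\kappa(\varepsilon^2),0).$$

Lemma 3.4 with $\eta=\varepsilon^2$, together with (3.7), now yields $e_z=O_\kappa(\varepsilon^2)$ and $\|\Gamma^{1/2}e_B\|\le\|\Gamma^{-1/2}\varrho\|+O_\kappa(\varepsilon^2)$. By Lemma 2.3(c) and $\alpha\le1/7$,

$$\|\Gamma^{-1/2}\varrho\|\le\tfrac65\big(\tfrac76\alpha\big)^2,\qquad\|\Gamma_*^{1/2}e_B\|\le\tfrac76\|\Gamma^{1/2}e_B\|.$$

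This proves (a).

(b) Put $\tau=\sigma\varepsilon$. We first compare $w(\tau)$ with $w(\varepsilon)$. At a path point with parameter $s\le\varepsilon$, the vector $J\big(w(s)-sw'(s)-w^*\big)$ differs from $\mathcal E$ only in the rows of $B$, and there by $O_\kappa(s^2)$. Lemma 3.4 with $\mathcal K=\mathbb R^n$ and $\eta=s^2$ shows that $(z(s)-z^*)/s$ and $\lambda_T(s)/s$ have derivatives $O_\kappa(1)$. Hence

$$z(\tau)-z^*=\sigma(z(\varepsilon)-z^*)+O_\kappa(\tau\varepsilon),\qquad\lambda_T(\tau)=\sigma\lambda_T(\varepsilon)+O_\kappa(\tau\varepsilon). \tag{3.11}$$

By (3.9), (3.11) and $t=O_\kappa(\varepsilon)$, in each of the three cases

$$\lambda_i^+/\lambda_i(\tau)=\lambda_i^c/\lambda_i(\varepsilon)+O_\kappa(\varepsilon).$$

The multiplier part of $\mathrm{dev}(Z^+)^2$ is $\sum(1+\lambda_i(\tau)^2)(\lambda_i^+/\lambda_i(\tau)-1)^2$. By Proposition 3.2(c) it is at most $33^{-2}+O_\kappa(\varepsilon)$, which is at most $30^{-2}$ for large $c_1$.

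For the other part put $u=z^c-z(\varepsilon)$. Since $z^+-z^*=\sigma(z^c-z^*)+(1-\sigma)e_z$, part (a) and (3.11) give

$$z^+-z(\tau)=\sigma u+O_\kappa(\varepsilon^2). \tag{3.12}$$

For $h=O_\kappa(\varepsilon)$, let $\phi(s)=\nabla f_{s\varepsilon}(z^*+sh)-\nabla f_0(z^*)$. By (3.10), $(\phi(s)/s)'=O_\kappa(\varepsilon^2)$ on $(0,1]$, so $\phi(\sigma)=\sigma\phi(1)+O_\kappa(\tau\varepsilon)$. Apply this with $h=z^c-z^*$ and with $h=z(\varepsilon)-z^*$. Using (3.11) and $\|H\|\le L$, we obtain

$$\nabla f_\tau(z(\tau)+\sigma u)-\nabla f_\tau(z(\tau))=\sigma\big(\nabla f_\varepsilon(z^c)-\nabla f_\varepsilon(z(\varepsilon))\big)+O_\kappa(\tau\varepsilon).$$

Multiply by $\sigma u/\tau^2$, and let $a=\|(\sigma u,0)\|_{(\tau,w(\tau))}$. Lemma 2.3(b),(c) gives

$$\frac{a^2}{1+a}\le\frac1{33\cdot32}+O_\kappa(\varepsilon),$$

so $a\le1/30$ for large $c_1$. The remainder in (3.12) has local norm $O_\kappa(\varepsilon^2/\tau)=O_\kappa(1/C)$. Thus $\mathrm{dev}(Z^+)\le\sqrt2/30+O_\kappa(1/C)\le1/16$ for large $c_1$. So $Z^+$ is admissible, and it is accepted by Proposition 3.2(b). □

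We now obtain both conclusions of [19, Theorem 3.2], for Algorithm 3.1, without the rank assumption.

**Theorem 3.2.** *For any data scaled as in* (3.1)*, the sequence $\{Z^k\}$ converges to $Z^*$. There is an absolute constant $c$ such that, for all but $O(\sqrt\nu\log\kappa)$ indices $k$, the trial point is accepted and*

$$\|Z^{k+1}-Z^*\|\le\kappa^c\|Z^k-Z^*\|^2,\qquad\varepsilon_{k+1}\le\kappa^c\varepsilon_k^2.$$

*For $0<\zeta\le1/4$, we have $\|z^k-z^*\|\le\zeta$ after $O(\sqrt\nu\log\kappa+\log\log(1/\zeta))$ iterations.*

*Proof.* By Proposition 3.3(b), $C$ never exceeds $\bar C=2\kappa^{c_1}$, so there are $O(\log\kappa)$ rejections. By Theorem 3.1, $\bar C\varepsilon_k\le1/2$ after $O(\sqrt\nu\log\kappa)$ iterations. From then on every iteration forms a trial point.

When such a point is accepted, $\bar C\varepsilon_{k+1}\le(\bar C\varepsilon_k)^2$. This proves the claim on $\varepsilon_{k+1}$ and, with Theorem 3.1, the iteration count. By Lemma 3.3, $z^{k+1}-z^*$, $\lambda_T^{k+1}$ and $\lambda_N^{k+1}$ are $O_\kappa(\varepsilon_k^2)$. Finally, $\lambda_B^{k+1}-\lambda_B^*=e_B-\sigma t_B$, so Proposition 3.3(a) gives

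$$\alpha(Z^{k+1})\le2\alpha(Z^k)^2+O_\kappa(\varepsilon_k^2).$$

This yields the quadratic estimate. Since $\alpha(Z^k)\le1/7$, it also forces $\alpha(Z^k)\to0$. □

The matrix factored to test an accepted trial point is reused in the next iteration. Eventually, therefore, each iteration needs a single factorization.

**Remark 3.1.** Dividing $(G^0,c^0)$ by any $\rho\ge\max\{1,\|\lambda^\circ\|\}$ makes $\nu\le p+2$, at the price of replacing $\zeta$ by $\zeta/\rho$. By (3.8), $\|\lambda^\circ\|\le\chi\|\nabla f_0(z^*)\|\le\chi L$. Under the rank assumption of [19] one may thus take $\rho=L/\sigma_{\min}(A)$.

## 4. Computational Cost

A *query* to $G^0$ returns either $G^0v$ or $(G^0-\theta I)^{-1}v$, for a chosen $v\in\mathbb C^n$ and $\theta\in\mathbb C\setminus\mathbb R$. We count exact arithmetic operations, square roots included.

**Theorem 4.1.** *Assume* (3.1)*, let $0<\zeta\le1/4$, and put $\ell_*=\log_2(R\nu/\zeta)$ and $m=(p+1)\ell_*^2$. Algorithm* 3.1 *produces $z^k$ with $\|z^k-z^*\|\le\zeta$ in $O(\sqrt\nu\,\ell_*)$ iterations, using*

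(a) *$O(m)$ queries in total, with $O(\ell_*)$ distinct shifts;*

(b) *$O(nm^2)$ operations in total for building bases and recovering $z^k$;*

(c) *in each iteration, at most two spectral decompositions of order $O(m)$ and $O(m^3)$ further operations.*

*Proof.* Consider the run up to the first $k$ with $2\sqrt\nu\,\varepsilon_k\le\zeta$. Theorem 3.1 bounds $k$. Every point at which (3.4) is solved has $\varepsilon\ge\zeta^2/(4\nu)$, so its level is $O(\ell_*)$. By (2.6), all the subspaces have dimension $O(m)$.

By partial fractions, $\mathcal V_\ell$ is spanned by the vectors $(G^0)^sv$ with $s\le6$ and the real and imaginary parts of $(G^0-\mathrm i2^jI)^{-s}v$ with $s\le24\ell$. Here $v\in\{x,c^0,a_1,\dots,a_p\}$ and $-\ell<j\le\ell$. Each generator costs at most one query and is reused at all higher levels. A subset of the generators spans $\mathcal K_\ell$.

Extend an orthonormal basis of $\mathcal V_\ell$ level by level. Store in this basis the generators and the matrix $\hat G^0$, which takes one more query per basis vector. This proves (a) and (b).

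The iterates are kept in these coordinates. In an eigenbasis of $\hat Y$ on $\mathcal V_\ell$, let $\xi$ represent $x$ and let $\Omega$ be the matrix of divided differences. Then (2.2) becomes

$$\hat H=I+\tfrac12\mathrm{diag}\big(\Omega(\xi\circ\xi)\big)+\tfrac12\,\Omega\circ\xi\xi^T.$$

So (3.4) is formed and solved in $O(m^3)$ operations, at no more than two points per iteration. □

If $G^0$ has fixed bandwidth, each query costs $O(n)$ operations. The total work is then $O(n(p+1)^2\ell_*^4)$ plus the cost in (c), which does not involve $n$. A dense $G^0$ is brought to this case by a single orthogonal tridiagonalization.

**Remark 4.1.** The primal solution is available in compact form. The vector $c^0-z^k$ is within $\|z^k-z^*\|$ of $c^*$. With $P$ and the hats taken at $Z^k$,

$$\big\|\Pi(G^0)+P(\hat Y)-P(\hat G^0)-G^*\big\|\le\|x\|\|z^k-z^*\|+2\varepsilon_k.$$

Indeed, by (2.1), $P(G^0)-P(Y)$ is the mean of the two matrices $\sum_i(u_i'^Tv)\,u_i'\big(\Omega(y_i',Y)v'\big)^T$ with $(v,v')=(z^k,x)$ and $(x,z^k)$, where $(y_i',u_i')$ are the eigenpairs of $G^0$. By Lemma 2.5, replacing $Y$ by $\hat Y$ changes each of them by at most $2\delta^6\|x\|\|z^k\|$. By symmetry, so does the subsequent replacement of $G^0$ by $\hat G^0$. These errors total at most $\varepsilon_k$, and smoothing contributes at most another $\varepsilon_k$. In particular, if $G^0\succeq0$, we obtain $G^0$ plus a factored correction of rank $O(m)$. For indefinite $G^0$, the cost of forming $\Pi(G^0)$ is additional.

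The squared logarithm in Theorem 4.1(a) cannot be improved, even with adaptively chosen shifts and vectors.

**Theorem 4.2.** *Let $n\ge p+8k+2$. Consider a deterministic algorithm that is given $x$, $c^0$ and $A$, makes at most $k$ queries to $G^0$, and returns a vector $\tilde z$. There is an instance with $\|x\|=1$, $\|G^0\|_F+\|c^0\|\le1$ and orthonormal rows $a_i$ on which*

$$\|\tilde z-z^*\|\ge\exp\big(-34\sqrt{4k+1}\,\big).$$

*Proof.* Put $q=4k+1$, $h=q^{-1/2}$ and $\mu_j=e^{-jh}$ for $1\le j\le q$. Let $K\in\mathbb R^{q\times q}$ have entries

$$K_{ij}=\frac{\mu_i}{\mu_i+\mu_j}=\frac12\sqrt{\frac{\mu_i}{\mu_j}}\ \mathrm{sech}\frac{(i-j)h}2.$$

Since $\mathrm{sech}(y/2)=\int_{\mathbb R}e^{\mathrm iys}\,\mathrm{sech}(\pi s)\,ds$, every $v\in\mathbb R^q$ satisfies

$$\sum_{i,j}v_iv_j\,\mathrm{sech}\frac{(i-j)h}2\ge\mathrm{sech}\frac{\pi^2}h\int_{-\pi/h}^{\pi/h}\Big|\sum_jv_je^{\mathrm ijhs}\Big|^2ds\ge2e^{-\pi^2/h}\|v\|^2.$$

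Hence $\sigma_{\min}(K)\ge e^{-\pi^2/h}\sqrt{\mu_q}\ge e^{-11\sqrt q}$.

On the first $2q$ coordinates let

$$G=\mathrm{diag}(\mu,-\mu),\qquad x=(2q)^{-1/2}(1,\dots,1)^T,\qquad c=-\Pi(G)x.$$

Pad these with zeros, and let the $a_i$ be distinct unit vectors in the padded coordinates. For data supported on the first $2q$ coordinates, $f_0$ is even in each padded coordinate. Its unconstrained minimizer is then feasible and solves (1.3). For the data $(G,c)$ this minimizer is $0$.

Run the algorithm on $(G^0,c^0)=(G,c)/(3\sqrt q)$. Let $\mathcal W$ be spanned by the real and imaginary parts of the inputs of all products and the outputs of all solves. Then $\dim\mathcal W\le2k$. Any symmetric matrix that agrees with $G^0$ on $\mathcal W$ gives the same answers, and hence the same $\tilde z$.

Let $\mathcal W_1,\mathcal W_2$ be the projections of $\mathcal W$ onto the first and second blocks of $q$ coordinates. Since $q>4k$, there is a unit vector $v\perp\mathcal W_2$ with $Kv\perp\mathcal W_1$. Put

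$$u=\frac{Kv}{\|Kv\|},\qquad E=\begin{bmatrix}0&uv^T\\vu^T&0\end{bmatrix},\qquad a=\frac{e^{-11\sqrt q}}{\sqrt2\,q},\qquad\rho=\frac{a\mu_q}{48}.$$

After padding, $E\mathcal W=\{0\}$.

Let $V_0$ be the derivative of $\Pi$ at the nonsingular $2q\times2q$ matrix $G$. The first block of $V_0(E)x$ is $(2q)^{-1/2}\,u\circ Kv$. Its norm is at least $a$, because $\|u\circ u\|\ge q^{-1/2}$. Let $\varepsilon\downarrow0$ in Lemma 2.2, with $Y=G$, $Y^*=G+\rho E$ and $\gamma=\mu_q/2$. This gives

$$\big\|\big(\Pi(G+\rho E)-\Pi(G)\big)x\big\|\ge\rho a-24\rho^2/\mu_q=\rho a/2.$$

The left side is $\|\nabla f_0(0)\|$ for the data $(G+\rho E,c)$. As $\nabla f_0$ is $2$-Lipschitz, the solution for these data has norm at least $\rho a/4$.

After division by $3\sqrt q$, both instances satisfy the stated norm bound, and the algorithm returns the same vector on both. On one of them its error is at least

$$\frac{\rho a}{24\sqrt q}=\frac{e^{-23\sqrt q}}{2304\,q^{5/2}}\ge e^{-34\sqrt q}.\qquad\square$$

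On the class of instances in Theorem 4.2, the scalings of (3.1) and Remark 3.1 depend only on $p$. For fixed $p$ and sufficiently large $n$, the deterministic query complexity of this class is therefore $\Theta(\log^2(1/\zeta))$, and Algorithm 3.1 attains it.

We do not claim that the factor $p+1$ is optimal. The constants in (2.6) are large, so the saving over dense methods is asymptotic in $n$. Rounding errors and numerical performance have not been studied.
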